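\documentclass[10pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{Gaussian random fields given a large quadratic form:\\ a second-moment proof of concentration}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Introduction}

The intensity of a laser beam and the helicity of a flow are quadratic in an underlying field. When that field is random, it is natural to ask what it looks like on the rare occasions when such a quantity is very large. For a Gaussian field $\varphi$ with covariance $\hat C$ and a real quadratic form $\Q=\langle\varphi|\hat O|\varphi\rangle$, the answer is read from the operator $\hat M=\hat C^{1/2}\hat O\hat C^{1/2}$. Suppose that $\hat C$ and $\hat M$ are trace class and that $\hat M$ has a positive eigenvalue. Then, given $\Q>u$, the modes belonging to the largest eigenvalue dominate the field as $u\to\infty$.

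An early result of this kind is the description of a Gaussian field near a high maximum \cite{Adler}. The case $\Q=\|\varphi\|_2^2$ arose in the work of Mounaix and Divol on laser amplification \cite{Divol}, and was settled by Mounaix and Collet \cite{Collet}. Their proof is short. It is written for complex fields and relies on the positivity of the form and on an exponential moment. They also note that their result follows from the large deviation principle for Gaussian measures.

The general theorem, for vector fields and possibly indefinite forms, is due to Sharma \cite[Propositions 1 and 2]{Sharma} and Mounaix \cite[Proposition 1]{Mounaix}. Both proofs bound $\PP(\Q>u)$ from below by Fourier inversion and asymptotic analysis. They then compare this bound with two exponential upper bounds, one of which needs an infinite-dimensional Gaussian integral. Real and complex fields are treated separately. In \cite{Sharma} there are further cases, the hardest being a real field with a simple largest eigenvalue.

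We prove the general theorem without estimating $\PP(\Q>u)$ and without distinguishing cases. Weighting the probability by the intensity of one mode amounts to adding an exponential variable to that intensity. For a mode outside the top eigenspace, the effect on $\Q$ is at most that of adding a fixed fraction of the same variable to a top mode, and this last operation multiplies probabilities by at most a constant. Hence all modes outside the top eigenspace keep a bounded mean intensity under the conditioning. Markov's inequality finishes the proof.

The first of these steps is the standard size-bias identity for gamma variables \cite[Example 5]{Arratia}. Conditional tail expectations of gamma summands were computed by Furman and Landsman \cite{Furman}, and auxiliary exponential variables are a known device for comparing Gaussian quadratic forms \cite{Szekely}. For $\Q=\|\varphi\|_2^2$, Mounaix and Collet had already observed that the remaining modes have bounded conditional mean square, as a consequence of their exponential estimate. Our contribution is to obtain such a bound directly, by the comparison with a top mode, and to deduce the whole theorem from it.

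Section 1 gives the setting and the statements. Sections 2 and 3 evaluate the bound in the two examples of \cite{Sharma}, and Section 4 concludes. The proof, which uses none of the works just cited, is in Appendices A and B.

\section*{Abstract}

We give a short proof of the theorem of Sharma and Mounaix on a zero mean Gaussian vector field, real or complex, conditioned on a quadratic form exceeding $u$. The hypotheses are theirs: the covariance $\hat C$ and the operator $\hat M=\hat C^{1/2}\hat O\hat C^{1/2}$ of the form are trace class, and $\hat M$ has a positive eigenvalue, so that the conditioning makes sense. The conclusion is that the part of the field coming from the top eigenspace of $\hat M$ dominates in $L^2$, in probability as $u\to\infty$. The proof rests on one convolution integral and Markov's inequality, and yields an explicit bound of order $1/u$ valid for every $u>0$.

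\tableofcontents

\section{Definitions and propositions}

\subsection{Real and complex Gaussian vector fields}

Let $\Lambda\subset\mathbb R^d$ be bounded, and let $\mathcal H$ be $L^2(\Lambda;\mathbb R^N)$ or $L^2(\Lambda;\mathbb C^N)$. The field $\varphi$ is a zero mean Gaussian element of $\mathcal H$, circularly symmetric in the complex case, with trace class covariance $\hat C$. The two cases differ only through the number
\[
a=\tfrac12\quad\text{(real field)},\qquad a=1\quad\text{(complex field)}.
\]

Let $\langle\cdot|\hat O|\cdot\rangle$ be a Hermitian form whose domain contains the range of $\hat C^{1/2}$. In the real case this means a symmetric form, which is no restriction because only the symmetric part contributes to $\Q$. The form may be indefinite and unbounded. We assume that
\[
\langle v|\hat M|w\rangle=\langle \hat C^{1/2}v|\hat O|\hat C^{1/2}w\rangle
\]
defines a trace class operator $\hat M$ on $\mathcal H$.

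\subsection{Karhunen-Lo\`eve expansion}

Take an orthonormal eigenbasis $\{|\lambda_i\rangle\}$ of $\hat M$, with eigenvalues $\lambda_i$, and put $\psi_i=\hat C^{1/2}|\lambda_i\rangle$. The trace class assumptions say that
\begin{equation}\label{traces}
\sum_i\|\psi_i\|_2^2=\Tr\hat C<\infty,\qquad \sum_i|\lambda_i|=\Tr|\hat M|<\infty .
\end{equation}
As in \cite{Sharma,Mounaix}, the field and the form are represented as
\begin{equation}\label{KL}
\varphi=\sum_i t_i\psi_i,\qquad \Q=\sum_i\lambda_i|t_i|^2,
\end{equation}
where the $t_i$ are independent standard real or complex Gaussian variables, with $\EE|t_i|^2=1$. By (\ref{traces}), the first series converges in mean square in $\mathcal H$, and its sum is Gaussian with covariance $\hat C$. The second converges absolutely almost surely, and its partial sums are the values of the form on the partial sums of the first. For bounded $\hat O$ it therefore equals $\langle\varphi|\hat O|\varphi\rangle$ by continuity. For unbounded $\hat O$ it is the meaning given to that expression.

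\subsection{The problem}

If $\hat M$ has no positive eigenvalue, then $\Q\le0$ and one cannot condition on $\Q$ being large. So let $\lambda_1=\dots=\lambda_{g_1}>0$ be the largest eigenvalue, repeated according to its finite multiplicity $g_1$. Let $J$ be the set of all other indices, whether their eigenvalues are positive, zero or negative. Define
\[
\bar\varphi=\sum_{i=1}^{g_1}t_i\psi_i,\qquad \delta\varphi=\varphi-\bar\varphi=\sum_{i\in J}t_i\psi_i .
\]
Since $\Q$ is the sum of $\lambda_1|t_1|^2$ and an independent finite variable, $\PP(\Q>u)>0$ for every $u$. Write $\PP_u$ and $\EE_u$ for probability and expectation given $\Q>u$. The problem is to show that $\delta\varphi$ is negligible against $\bar\varphi$ under $\PP_u$ when $u$ is large.

Two constants enter the answer. The eigenvalues can accumulate only at $0$, so we may fix $\rho\in(0,1)$ such that $\lambda_i\le\rho\lambda_1$ for all $i\in J$. Set
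\begin{equation}\label{constants}
K=\frac1{a(1-\rho)},\qquad
m=\min\bigl\{\|\hat C^{1/2}w\|_2^2:\ \hat Mw=\lambda_1w,\ \|w\|_2=1\bigr\}.
\end{equation}
The minimum is over a compact sphere, and $\hat C^{1/2}w=0$ would give $\lambda_1=\langle w|\hat M|w\rangle=0$. Thus $m>0$, and
\begin{equation}\label{top}
\|\bar\varphi\|_2^2\ge m\sum_{i=1}^{g_1}|t_i|^2 .
\end{equation}

\subsection{Proposition 1}

The main result contains both Proposition 1 and Proposition 2 of \cite{Sharma}. It is proved in Appendix A.

\medskip
\textit{Let $\varphi$ be real or complex, let $\hat C$ and $\hat M$ be trace class, and let $\lambda_1>0$. Then for all $u>0$ and $\epsilon>0$,}
\begin{equation}\label{mean}
\EE_u\|\delta\varphi\|_2^2\le K\Tr\hat C
\end{equation}
\textit{and}
\begin{equation}\label{main}
\PP_u\bigl(\|\delta\varphi\|_2^2>\epsilon\|\bar\varphi\|_2^2\bigr)
\le\frac Ku\left(\frac{\lambda_1\Tr\hat C}{\epsilon m}+\Tr|\hat M|\right).
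\end{equation}
\textit{In particular, this probability tends to $0$ as $u\to\infty$.}

\medskip
The further hypothesis of \cite{Sharma}, that $\|\bar\varphi\|_2>0$ almost surely, holds automatically by (\ref{top}). Since $\|\varphi\|_2\ge\|\bar\varphi\|_2-\|\delta\varphi\|_2$, the ratio $\|\delta\varphi\|_2/\|\varphi\|_2$ also tends to $0$ in probability under $\PP_u$. If $\hat M$ has a negative eigenvalue, the statement for the conditioning $\Q<-u$ follows on replacing $\hat O$ by $-\hat O$.

\subsection{Proposition 2}

Proposition 1 is deduced from the following bound on a single mode, proved in Appendix B.

\medskip
\textit{Let $\hat M$ be trace class with $\lambda_1>0$. Then, in both the real and the complex case,}
\[
\EE_u|t_i|^2\le K\qquad\textit{for all } i\in J \textit{ and all } u .
\]

\section{Application: a high value at one point}

This section and the next are illustrations and play no part in the proof. In both, $\Q=\sum_k\lambda_k|L_k\varphi|^2$ is a finite sum in which the $L_k\varphi$ are independent standard Gaussian variables, each a mean square limit of variables $\langle f_n|\varphi\rangle$. The corresponding vectors $w_k=\lim\hat C^{1/2}f_n$ are then orthonormal and $\hat M=\sum_k\lambda_k|w_k\rangle\langle w_k|$. So we may take $t_k=L_k\varphi$ and $\psi_k=\EE[t_k^*\varphi]$. In both examples $\lambda_i\le0$ on $J$, and letting $\rho\downarrow0$ gives Proposition 1 with $K=1/a$.

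Let $\Lambda$ be open and contain $0$. Let $\varphi$ be a scalar field with continuous covariance $C(x,y)$ and $C(x,x)=1$, and take $\Q=|\varphi(0)|^2$. The only nonzero eigenvalue is $\lambda_1=1$, and $\bar\varphi(x)=\varphi(0)C(x,0)$. Inequality (\ref{main}) becomes
\[
\PP_u\bigl(\|\delta\varphi\|_2^2>\epsilon\|\bar\varphi\|_2^2\bigr)
\le\frac1{au}\left(\frac{|\Lambda|}{\epsilon\|C(\cdot,0)\|_2^2}+1\right).
\]
The field thus takes the shape of its covariance. This is the $L^2$ counterpart of Adler's result found in \cite{Sharma,Mounaix}.

\section{Application: local helicity of a Gaussian flow}

Let $\Lambda\subset\mathbb R^3$ be open and contain $0$. Let $v$ be a real homogeneous zero mean Gaussian flow whose covariance is of class $C^2$ and satisfies
\[
C_{jk}(x)=\sigma^2\left[\Bigl(1-\frac{|x|^2}{\ell^2}\Bigr)\delta_{jk}+\frac{x_jx_k}{2\ell^2}\right]+o(|x|^2).
\]
This is the expansion for the isotropic incompressible flow of \cite{Sharma}, with kinetic energy $3\sigma^2/2$ per unit mass and Taylor microscale $\ell$. Put $\omega=\nabla\times v$. Differentiating the covariance at $0$ shows that the six components of $v(0)$ and $\omega(0)$ are independent, with variances $\sigma^2$ and $5\sigma^2/\ell^2$ respectively. The helicity at the origin is therefore
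\[
v(0)\cdot\omega(0)=\frac{\sqrt5\,\sigma^2}{2\ell}\sum_{k=1}^3(t_k^2-t_{-k}^2),\qquad
t_{\pm k}=\frac{v_k(0)\pm\ell\,\omega_k(0)/\sqrt5}{\sigma\sqrt2},
\]
where the $t_{\pm k}$ are independent standard Gaussian variables. Hence $\lambda_1=\sqrt5\,\sigma^2/(2\ell)$, as found in \cite{Sharma}, with $g_1=3$, $\Tr|\hat M|=6\lambda_1$ and $\Tr\hat C=3\sigma^2|\Lambda|$. Given that the helicity exceeds $u>0$, Proposition 1 yields
\[
\EE_u\|\delta v\|_2^2\le6\sigma^2|\Lambda|,\qquad
\PP_u\bigl(\|\delta v\|_2^2>\epsilon\|\bar v\|_2^2\bigr)\le\frac{6\lambda_1}{u}\left(\frac{\sigma^2|\Lambda|}{\epsilon m}+2\right).
\]

\section{Conclusions and perspectives}

The concentration theorem comes down to one fact: the conditioning multiplies the mean intensity of a mode outside the top eigenspace by at most $K$. The two trace class hypotheses are what is needed to sum this bound, once for the field and once for the form. Because the comparison involves a single top mode, the multiplicity $g_1$ and the signs of the other eigenvalues do not affect it.

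The proofs in \cite{Sharma,Mounaix} also produce, as an intermediate step, an exponential moment of $\|\delta\varphi\|_2^2$ under $\PP_u$ for large $u$. We neither use nor reprove that estimate, and we do not claim that the rate $1/u$ is optimal. On the other hand, (\ref{mean}) holds at every level $u$, and its constant depends on the form only through the relative gap $1-\rho$. This may be useful when the domain or the form varies with $u$.

\appendix

\section{Proof of proposition 1}

Changing the sign of one $t_i$ preserves both $\PP$ and $\Q$, so $\EE_u[t_i^*t_j]=0$ for $i\ne j$. The series for $\delta\varphi$ still converges in mean square under $\PP_u$, because $\PP_u\le\PP/\PP(\Q>u)$. Proposition 2 and (\ref{traces}) now give (\ref{mean}):
\[
\EE_u\|\delta\varphi\|_2^2=\sum_{i\in J}\|\psi_i\|_2^2\,\EE_u|t_i|^2\le K\Tr\hat C .
\]
If $\Q>u$ and $\|\delta\varphi\|_2^2>\epsilon\|\bar\varphi\|_2^2$, then by (\ref{KL}) and (\ref{top}),
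\[
u<\lambda_1\sum_{i=1}^{g_1}|t_i|^2+\sum_{i\in J}\lambda_i|t_i|^2
\le\frac{\lambda_1}{\epsilon m}\|\delta\varphi\|_2^2+\sum_{i\in J}|\lambda_i|\,|t_i|^2 .
\]
The right side is a nonnegative random variable. By (\ref{mean}) and Proposition 2, its mean under $\PP_u$ is at most $K\bigl(\lambda_1\Tr\hat C/(\epsilon m)+\Tr|\hat M|\bigr)$. Markov's inequality gives (\ref{main}). \hfill$\square$

\section{Proof of proposition 2}

Each $|t_i|^2$ has density $p(x)=a^ax^{a-1}e^{-ax}/\Gamma(a)$ on $x>0$. Let $\xi$ be independent of all the $t_i$, with density $ae^{-ay}$ on $y>0$. For $0<r\le1$, the density of $|t_i|^2+r\xi$ is
\[
p_r(x)=\int_0^xp(x-y)\,\frac ar\,e^{-ay/r}\,dy
=p(x)\,\frac ar\int_0^x\underbrace{(1-y/x)^{a-1}}_{F(y)}\ \underbrace{e^{-a(1-r)y/r}}_{G(y)}\,dy .
\]
For $r=1$ we have $G=1$, and $\int_0^xF=x/a$ gives
\begin{equation}\label{one}
p_1(x)=x\,p(x).
\end{equation}
Now take $r=\rho$. The function $F$ is nondecreasing because $a\le1$, and $G$ is decreasing. Integrating $(F(y)-F(z))(G(y)-G(z))\le0$ over $(0,x)^2$ gives Chebyshev's integral inequality,
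\[
\int_0^xFG\le\frac1x\int_0^xF\int_0^xG\le\frac1a\cdot\frac{\rho}{a(1-\rho)},
\]
and therefore
\begin{equation}\label{rho}
p_\rho(x)\le K\,p(x).
\end{equation}
For $i\in J$ we conclude that
\[
\EE\bigl[|t_i|^2\,\mathbf 1_{\Q>u}\bigr]
=\PP(\Q+\lambda_i\xi>u)
\le\PP(\Q+\lambda_1\rho\,\xi>u)
\le K\,\PP(\Q>u).
\]
The first step is (\ref{one}), applied to $|t_i|^2+\xi$ with all other modes held fixed. The second is $\lambda_i\le\rho\lambda_1$. The third is (\ref{rho}), applied to $|t_1|^2+\rho\xi$ with all other modes held fixed. Dividing by $\PP(\Q>u)$ ends the proof. \hfill$\square$

\end{document}
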